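\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax Unconstrained Linear Optimization\\ by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of McMahan's formula for the value of
  unconstrained online linear optimization: if the gradients lie in
  $[-1,1]$ and the benchmark $L$ is concave in each of them, the minimax
  regret is the average of $-L$ over all sign sequences.  Shifting the
  player's moves reduces the game to a trivial one, in which the player
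  should play zero and the adversary should copy the sign of the
  player's move.  Both bounds then follow from one identity, with no
  minimax theorem, backward induction, or mixing of strategies.

  The conditional values and the $n$-dimensional version follow at once.
  We also recover the exact values and minimax algorithms for the
  quadratic, absolute-value, and exponential benchmarks.
\end{abstract}

\section{Introduction}
Few online learning games can be solved exactly.  \citet{mcmahan13}
solved a large family of them with a single theorem, which expresses the
value of an unconstrained linear game as an average over sign sequences.
His proof works backward from the last round and applies the minimax
theorem at every step.  Here we prove the theorem by making one
substitution in the payoff.

The game lasts $T$ rounds.  In round $t$ the player announces
$x_t \in \R^n$, and the adversary, having seen it, answers with
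$g_t \in [-1,1]^n$.  A real-valued benchmark $L$ is fixed in advance, and
at the end the player pays
\begin{equation}\label{eq:regret}
  \Regret = \sum_{t=1}^T g_t \cdot x_t - L(g_1,\dots,g_T).
\end{equation}
We take $n=1$ unless stated otherwise.  We write $g=(g_1,\dots,g_T)$,
$G_t = g_1+\dots+g_t$, and $G=G_T$.  The points of $\{-1,1\}^T$ are the
\emph{corners} of the cube $[-1,1]^T$, and $\E$ denotes the average over
a uniformly chosen corner $\eps=(\eps_1,\dots,\eps_T)$.  A polynomial is
\emph{multilinear} if it has degree at most one in each variable.  We
set $\sign(0)=1$.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:equiv} explains the idea on a two-round example.
Section~\ref{sec:gen} contains the complete proof of the general theorem
\citep[Theorem~1]{mcmahan13}, including the conditional values and
benchmarks that depend on the order of the gradients.  The only fact it
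uses about concavity is that a concave function on a closed interval is
smallest at an endpoint.  Figure~\ref{fig:proofs} compares it with
earlier arguments.  Section~\ref{sec:algs} derives the solutions of
McMahan's three particular games.  Appendix~\ref{ap:coupled}, which is
not needed elsewhere, uses the same substitution to decide when the
formula survives for a benchmark that couples several coordinates.

\begin{figure}
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.7cm}p{4.6cm}p{7cm}|}
\hline
route & preparation & how the two bounds are obtained \\
\hline
minimax duality
  & induction on the form, convexity and boundedness of $V_t$
  & randomize the adversary and apply the minimax theorem in each round\\
direct recursion
  & induction on the form and convexity of $V_t$
  & solve a one-round minimax problem in each round\\
portfolio mixture
  & recast the benchmark as a nonnegative homogeneous payoff
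  & mix $2^T$ all-in strategies and compare wealth by convexity; for the
    converse, sum over $2^T$ extreme markets\\
this paper
  & subtract the multilinear interpolant; the rest is nonnegative
  & put $y_t=0$, or $g_t=\sign(y_t)$, in \eqr{key}\\
\hline
\end{tabular}
\end{center}
\caption{Routes to Theorem~\ref{thm:main}.  Sources for the first three
  are given under Related Work.}\label{fig:proofs}
\end{figure}

\paragraph{The Minimax Value of the Game}
Once $g_1,\dots,g_t$ have been played, the conditional value is
\begin{equation}\label{eq:value}
  V_t(g_1,\dots,g_t) =
  \inf_{x_{t+1}}\,\sup_{g_{t+1}} \cdots \inf_{x_T}\,\sup_{g_T}
  \left( \sum_{s=t+1}^T g_s \cdot x_s - L(g_1,\dots,g_T) \right),
\end{equation}
and the value of the whole game is $V^T=V_0$.  A rule for the player
that always gives $\Regret \le c$ proves $V^T \le c$, since its moves
can be substituted into the infima.  In the same way, a rule for the
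adversary that always gives $\Regret \ge c$ proves $V^T \ge c$.

\paragraph{Related Work}
For binary outcomes, the principle that a uniform average decides what is
achievable goes back to \citet{cover65}.  It is usually presented through
dynamic programming; see \citet{rakhlin16} and, recently,
\citet{zhang26}.  \citet{mcmahanabernethy13} extend the analysis of
\citet{mcmahan13} to more general gradient sets.  In option pricing, the
reduction of a componentwise convex payoff to the binomial model is due
to \citet{ruschendorf02}.  It is already known that the minimax theorem
can be replaced by an explicit solution of the one-round game, followed
by induction.  \citet[Proposition~2.4 and Remark~2.5]{nakajima10} argue
this way for finite move sets, and \citet{mcmahanorabona14} for
benchmarks that depend on $\|G\|$.

The closest earlier work concerns portfolios.  \citet{ordentlich98} solve
a max-min investment game by dividing the initial wealth among all
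strategies that hold a single asset in each period.
\citet{garivaltis18} extends their solution to payoffs that are convex
and homogeneous in each period's returns.  For two assets with returns
$1\pm g_t$, the wealth of such a mixture is, up to sign and
normalization, the polynomial $P$ used below.  The comparison $L\ge P$
and the resulting strategy for the player should therefore be credited to
that work.

Our other ingredients are classical too.  Multilinear interpolation is
basic to the analysis of Boolean functions \citep{odonnell14}.  Grouping
monomials by their last variable is the algebraic form of the discrete
martingale representation \citep[see][]{privault08}, and it is standard
in finance that adding trading gains to a claim leaves its price
unchanged.  Our contribution is to use these facts to remove the benchmark
from the game, so that there is no recursion to solve, no wealth process
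to construct, and no separate averaging argument for the lower bound.

\section{Equivalent Notions of Regret}\label{sec:equiv}
\citet[Section~2]{mcmahan13} sets aside the benchmark $L=0$ because its
game is trivial.  The player loses nothing by playing $x_t=0$, and gains
nothing if the adversary answers $g_t=\sign(x_t)$.  These two rules show,
more generally, that the value is zero for every benchmark that is
nonnegative on the cube and vanishes at the corners.

Other benchmarks can be brought to this form.  If $L$ contains a term
$g_t\,h(g_1,\dots,g_{t-1})$, the player can cancel it by adding $h$ to
$x_t$.  Because the player is unconstrained, this only relabels the
available moves.  Every nonconstant multilinear monomial is such a term.

For example, take $T=2$ and $L=-|g_1+g_2|$.  At the corners
$|g_1+g_2|=1+g_1g_2$, which suggests writing
\[
  \Regret = 1 + g_1x_1 + g_2(x_2+g_1) - \big(1+g_1g_2-|g_1+g_2|\big).
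\]
The last bracket is the smaller of $(1-g_1)(1-g_2)$ and $(1+g_1)(1+g_2)$,
so it is nonnegative and vanishes at the corners.  In the variables $x_1$
and $x_2+g_1$ we have a trivial game plus the constant $1$, and so the
value is $1$.  The general case takes the same steps.

\section{General Concave Benchmarks}\label{sec:gen}
We begin with one dimension, and treat $n$ dimensions in
Corollary~\ref{cor:nd}.  The original statement also assumes that $L$ is
bounded below, which we do not need to assume.

\begin{theorem}[\citealp{mcmahan13}, Theorem~1]\label{thm:main}
  Let $L:[-1,1]^T\to\R$ be concave in each argument.  Then
  $V^T=\E[-L(\eps)]$.  Moreover, for all $0\le t\le T$ and
  $g_1,\dots,g_t\in[-1,1]$,
  \begin{equation}\label{eq:cond}
    V_t(g_1,\dots,g_t)
      = \E\big[-L(g_1,\dots,g_t,\eps_{t+1},\dots,\eps_T)\big].
  \end{equation}
\end{theorem}

\begin{proof}
  The multilinear polynomial
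  \begin{equation}\label{eq:P}
    P(g)=\sum_{v\in\{-1,1\}^T} L(v)\prod_{t=1}^T\frac{1+v_tg_t}{2}
  \end{equation}
  has $P(0)=\E[L(\eps)]$.  It agrees with $L$ at each corner $g$, where
  the product is $1$ for $v=g$ and $0$ otherwise.  Thus $D=L-P$ vanishes
  at the corners, and it is concave in each argument because $P$ is
  affine in each.  Hence $D\ge0$ on the cube: we can move the coordinates
  to endpoints, one at a time, without increasing $D$.

  Group the monomials of $P$ by their last variable, so that
  $P(g)=P(0)+\sum_t g_t\,p_t$ with $p_t$ depending only on
  $g_1,\dots,g_{t-1}$.  Substituting $y_t=x_t-p_t$ in \eqr{regret} gives
  \begin{equation}\label{eq:key}
    \Regret = -P(0) + \sum_{t=1}^T g_ty_t - D(g).
  \end{equation}
  Both sides know $p_t$ before round $t$.  By playing $y_t=0$ the player
  ensures $\Regret\le-P(0)$.  By playing $g_t=\sign(y_t)$ the adversary
  makes every $g_ty_t\ge0$ and $D(g)=0$, and ensures $\Regret\ge-P(0)$.
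  So $V^T=-P(0)=\E[-L(\eps)]$.

  Finally, $V_t$ is by definition the value of the $(T-t)$-round game
  with benchmark $L(g_1,\dots,g_t,\cdot\,)$, and \eqr{cond} is the
  formula just proved, applied to that game.
\end{proof}

Since the proof gives a rule for each side, it applies directly to
several games played at once.

\begin{corollary}\label{cor:nd}
  In $n$ dimensions, let the benchmark be $\sum_{i=1}^n \ell(G_{T,i})$
  with $\ell:[-T,T]\to\R$ concave.  Then
  \[
    V_t(g_1,\dots,g_t)
      =\sum_{i=1}^n\E\big[-\ell(G_{t,i}+\eps_{t+1}+\dots+\eps_T)\big],
  \]
  and in particular $V^T=n\E[-\ell(\eps_1+\dots+\eps_T)]$.
\end{corollary}

\begin{proof}
  The payoff in \eqr{value} is a sum of $n$ one-dimensional payoffs.
  Either side can follow its rule from Theorem~\ref{thm:main} in every
  coordinate, and the $n$ guarantees add.
\end{proof}

\paragraph{Reading off minimax algorithms}
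The polynomial $P$ is the only multilinear one that agrees with $L$ at
the corners, because the endpoint argument shows that the difference of
two such polynomials is both nonnegative and nonpositive on the cube.  We
may therefore find $P$ by any convenient method.  By \eqr{key}, the
algorithm $x_t=p_t$ is minimax optimal, and its regret on each sequence
$g$ is exactly $V^T-D(g)$.

The player may also start afresh in every round, using the opening move
of this algorithm for the game that remains.  That move is the coefficient
of the monomial $g_{t+1}$ in the interpolant of
$L(g_1,\dots,g_t,\cdot\,)$.  By Eqs.~\eqref{eq:P} and~\eqref{eq:cond} it
equals
\begin{align}
  x_{t+1}
  &=\E\big[\eps_{t+1}L(g_1,\dots,g_t,\eps_{t+1},\dots,\eps_T)\big]\notag\\
  &=\tfrac12\big(V_{t+1}(g_1,\dots,g_t,-1)-V_{t+1}(g_1,\dots,g_t,1)\big),
  \label{eq:update}
\end{align}
which is McMahan's update.  As the opening move of an optimal strategy,
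it satisfies $g_{t+1}x_{t+1}+V_{t+1}\le V_t$ for every $g_{t+1}$, and
summing over $t$ gives $\Regret\le V^T$.  The two algorithms coincide as
long as the adversary plays signs.  Both are linear in $L$, so the plays
for a sum of benchmarks are the sums of the separate plays.

\section{Recovering the Minimax Optimal Algorithms}\label{sec:algs}
We now apply Theorem~\ref{thm:main} to the three games solved in
Theorems~3, 4 and~6 of \citet{mcmahan13}.  Throughout,
$S_k=\eps_1+\dots+\eps_k$.

\subsection{Gradient descent and the quadratic benchmark}

\begin{theorem}
  For $L=-G^2/(2\sigma)$ with $\sigma>0$, the value is $T/(2\sigma)$,
  and the gradient descent rule $x_t=-G_{t-1}/\sigma$ is minimax optimal.
\end{theorem}

\begin{proof}
  Expanding $G^2$ and replacing each $g_t^2$ by $1$ gives
  $P(g)=-\frac{T}{2\sigma}-\frac1\sigma\sum_t g_tG_{t-1}$.  This
  displays both $P(0)$ and $p_t$.
\end{proof}

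\subsection{Standard regret on the hypercube}
The benchmark $L=-|G|$ is the loss of the best fixed point of $[-1,1]$.

\begin{theorem}
  For $L=-|G|$ and $T=2M\ge2$,
  \[
    V^T=\frac{T}{2^T}\binom{T}{M}
    \qquad\text{and}\qquad
    \sqrt{\frac{T}{T+1}}\sqrt{\frac{2T}{\pi}}
      \le V^T\le\sqrt{\frac{2T}{\pi}}.
  \]
  In particular $V^T-\sqrt{2T/\pi}\to0$.  The value is the same if the
  player is confined to $[-1,1]$.
\end{theorem}

\begin{proof}
  We use the standard computation of the influence of one vote on a
  majority \citep{odonnell14}.  Since $|S_T|=\sum_t\eps_t\sign(S_T)$,
  symmetry gives
  \[
    V^T=\E|S_T|=T\E[\eps_T\sign(S_T)]
       =\frac T2\E\big[\sign(S_{T-1}+1)-\sign(S_{T-1}-1)\big].
  \]
  As $S_{T-1}$ is odd, the difference of signs is $2$ when $S_{T-1}=-1$
  and $0$ otherwise.  Thus $V^T=Tb$, where
  $b=2^{1-T}\binom{T-1}{M-1}=2^{-T}\binom TM$.

  To bound $b$ we follow Wallis.  The integrals
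  $I_k=\int_0^{\pi/2}\sin^k\theta\,d\theta$ decrease with $k$.  We have
  $I_0=\pi/2$ and $I_1=1$, and integration by parts gives
  $I_k=\frac{k-1}{k}I_{k-2}$.  So $I_{T+1}\le I_T\le I_{T-1}$ reads
  \[
    \frac{1}{(T+1)b}\le\frac{\pi b}{2}\le\frac{1}{Tb},
  \]
  which rearranges to the stated bounds.  These differ by $O(T^{-1/2})$.

  Lastly, \eqr{update} becomes $x_{t+1}=\frac12\E\big[|Z-1|-|Z+1|\big]$
  with $Z=G_t+S_{T-t-1}$.  This lies in $[-1,1]$, so the confined player
  can use it.
\end{proof}

\subsection{Betting and the exponential benchmark}
Here we regard $V^T$ as the player's starting capital, so that the wealth
after round $t$ is $K_t=V^T-\sum_{s\le t}g_sx_s$.

\begin{theorem}
  Let $L=-e^{aG}$ with $a=1/\sqrt T$.  Then $V^T=(\cosh a)^T\le\sqrt e$,
  and $V^T\to\sqrt e$.  The conditional values and the update of
  \eqr{update} are\footnote{The update printed in Theorem~6 of
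  \citet{mcmahan13} has an extra factor $2\cosh a$.  The one here is
  what the general update of that paper gives.}
  \[
    V_t=e^{aG_t}(\cosh a)^{T-t},
    \qquad
    x_{t+1}=-e^{aG_t}(\sinh a)(\cosh a)^{T-t-1}.
  \]
  The fixed-fraction rule $x_t=-(\tanh a)K_{t-1}$ is also minimax
  optimal.
\end{theorem}

\begin{proof}
  The average in \eqr{cond} factors over the rounds, and
  $\E[e^{a\eps_s}]=\cosh a$.  This gives $V_t$, and then $x_{t+1}$.
  Comparing power series shows $1+a^2/2\le\cosh a\le e^{a^2/2}$, so
  $(1+\frac1{2T})^T\le V^T\le\sqrt e$, and the limit follows.

  For the last claim, let $\beta=\tanh a$.  When $g_t=\pm1$ we have
  $e^{ag_t}=(\cosh a)(1+\beta g_t)$.  Hence
  $P(g)=-V^T\prod_t(1+\beta g_t)$ and
  $p_t=-\beta V^T\prod_{s<t}(1+\beta g_s)$.  Under the fixed-fraction
  rule $K_t=(1+\beta g_t)K_{t-1}$, so that rule plays exactly $p_t$.
\end{proof}

\begin{thebibliography}{99}
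\small

\bibitem[Cover(1965)]{cover65}
T.~M. Cover.
\newblock Behavior of sequential predictors of binary sequences.
\newblock In \emph{Fourth Prague Conference on Information Theory,
  Statistical Decision Functions, Random Processes}, 1965.

\bibitem[Garivaltis(2018)]{garivaltis18}
A.~Garivaltis.
\newblock Multilinear superhedging of lookback options.
\newblock arXiv:1810.02447, 2018.

\bibitem[McMahan(2013)]{mcmahan13}
H.~B. McMahan.
\newblock Minimax optimal algorithms for unconstrained linear
  optimization.
\newblock arXiv:1302.2176, 2013.

\bibitem[McMahan and Abernethy(2013)]{mcmahanabernethy13}
H.~B. McMahan and J.~Abernethy.
\newblock Minimax optimal algorithms for unconstrained linear
  optimization.
\newblock In \emph{NIPS}, pages 2724--2732, 2013.

\bibitem[McMahan and Orabona(2014)]{mcmahanorabona14}
H.~B. McMahan and F.~Orabona.
\newblock Unconstrained online linear learning in Hilbert spaces: Minimax
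  algorithms and normal approximations.
\newblock In \emph{COLT}, 2014.  arXiv:1403.0628.

\bibitem[Nakajima et~al.(2010)]{nakajima10}
R.~Nakajima, M.~Kumon, A.~Takemura, and K.~Takeuchi.
\newblock Approximations and asymptotics of upper hedging prices in
  multinomial models.
\newblock arXiv:1007.4372, 2010.

\bibitem[O'Donnell(2014)]{odonnell14}
R.~O'Donnell.
\newblock \emph{Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem[Ordentlich and Cover(1998)]{ordentlich98}
E.~Ordentlich and T.~M. Cover.
\newblock The cost of achieving the best portfolio in hindsight.
\newblock \emph{Mathematics of Operations Research}, 23(4):960--982, 1998.

\bibitem[Privault(2008)]{privault08}
N.~Privault.
\newblock Stochastic analysis of Bernoulli processes.
\newblock \emph{Probability Surveys}, 5:435--483, 2008.

\bibitem[Rakhlin and Sridharan(2016)]{rakhlin16}
A.~Rakhlin and K.~Sridharan.
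\newblock A tutorial on online supervised learning with applications to
  node classification in social networks.
\newblock arXiv:1608.09014, 2016.

\bibitem[R{\"u}schendorf(2002)]{ruschendorf02}
L.~R{\"u}schendorf.
\newblock On upper and lower prices in discrete-time models.
\newblock \emph{Proceedings of the Steklov Institute of Mathematics},
  237, 2002.

\bibitem[Zhang and Ramdas(2026)]{zhang26}
Z.~Zhang and A.~Ramdas.
\newblock Operationalizing Stein's method for online linear optimization:
  CLT-based optimal tradeoffs.
\newblock arXiv:2602.06545, 2026.

\end{thebibliography}

\appendix
\section{Benchmarks that Couple the Coordinates}\label{ap:coupled}
Let $n\ge2$, and let $L$ be concave in each of the $nT$ scalar variables
$g_{t,i}$.  Write its multilinear interpolant in these variables as
$P=\sum_m c_m\,m$, where $m$ runs over the multilinear monomials, and let
$\E$ average over $\{-1,1\}^{nT}$.  Call a monomial \emph{tied} if it
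contains at least two variables from the last round that appears in it.
These are the monomials that a shift of the player's moves cannot cancel.

\begin{theorem}
  With this notation,
  \[
    \max_{m\ \mathrm{tied}}|c_m|
      \ \le\ V^T-\E[-L]\ \le\ \sum_{m\ \mathrm{tied}}|c_m|.
  \]
  In particular, $V^T=\E[-L]$ if and only if every tied monomial has
  coefficient zero.
\end{theorem}

\begin{proof}
  As before, $P(0)=\E[L]$ and $D=L-P\ge0$.  A nonconstant monomial that
  is not tied is some $g_{t,i}$ times variables from earlier rounds, so a
  shift of $x_{t,i}$ cancels it.  In the shifted variables,
  \[
    \Regret=-P(0)+\sum_t g_t\cdot y_t
            -\sum_{m\ \mathrm{tied}}c_m\,m(g)-D(g).
  \]
  Since $|m(g)|\le1$, playing $y_t=0$ gives the upper bound.

  For the lower bound, fix a tied monomial $m$ with last round $r$, and
  any $u>V^T$.  Unfolding \eqr{value} gives a strategy, with each $x_t$ a
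  function of $g_1,\dots,g_{t-1}$, whose regret is always below $u$.
  Weight the corners by $w=1-\sign(c_m)\,m$, so that $w\ge0$ and
  $\E[w]=1$.  Flipping the sign of $g_{t,i}$ shows
  $\E[g_{t,i}x_{t,i}]=0$.  Also $\E[m\,g_{t,i}x_{t,i}]=0$: if $t>r$, flip
  $g_{t,i}$, and if $t\le r$, flip a round-$r$ variable of $m$ other than
  $g_{t,i}$.  The monomials are orthonormal under $\E$, so $\E[mL]=c_m$.
  Therefore
  \[
    u>\E[w\Regret]=\E[-wL]=\E[-L]+|c_m|,
  \]
  and we let $u$ decrease to $V^T$.
\end{proof}

\end{document}
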